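\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\gn}[1]{\|#1\|_{\gamma}}
\newcommand{\qn}[1]{\|#1\|_{Q}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{The Quantum Query Complexity of Nonlinear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, how many quantum queries to a data set are needed to fit a nonlinear model by least squares. Suppose the model has $d$ parameters and depends on them with H\"older smoothness $s$. Then finding a fit whose mean squared error is within $\epsilon$ of the global minimum takes $\tilde\Theta(\epsilon^{-\max\{1,\,2d/(d+4s)\}})$ queries in the worst case, and so does estimating that minimum. Classical algorithms need $\Omega(\epsilon^{-2})$ queries. Hence a polynomial speedup always exists, and a quadratic one is guaranteed exactly when $d\le 4s$. We assume neither convexity nor any statistical model for the data. We also bound the complexity of an arbitrary model family in terms of the fourth roots of its covering numbers, and show that this bound is nearly optimal for every growth profile of these numbers. The algorithms come from a new solution of the dual adversary program, which searches all scales of the loss function together.
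\end{abstract}

\maketitle

\section{Introduction}

Many of the curves that scientists fit to data depend nonlinearly on their parameters. A decay rate, a frequency, the position of a kink and the weights of a neural network are all parameters of this kind. Choosing them so as to minimize the squared error is called \emph{nonlinear regression}. Often there are few parameters and a great many data points, and one would like to read as little of the data as possible. The difficulty is that the squared error is not convex. It can have many local minima of almost equal depth, and a good fit must compete with all of them.

The quantum study of least squares began with Wiebe, Braun and Lloyd \cite{wbl}. Wang \cite{wang} considered a short linear model, a huge data set given by an oracle, and a classical output. He gave one algorithm for finding the fit and another for estimating its quality. The cost of the second is nearly linear in $1/\epsilon$, where $\epsilon$ is the precision, whereas classical sampling costs $1/\epsilon^2$. He also asked what quantum algorithms can and cannot do for nonlinear regression. Later work has treated many linear and convex regression problems \cite{cgj,cdw,lj}.

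Two general tools are available without convexity. Minimum finding \cite{dh} together with amplitude estimation \cite{bhmt} selects the best of $M$ candidates with $O(\sqrt M/\epsilon)$ queries (see Ref.~\cite{bae} for a version without logarithms). Cornelissen, Hamoudi and Jerbi (CHJ) \cite{chj} showed that $\tilde O(\sqrt M/\epsilon)$ queries even suffice to estimate all $M$ losses. These tools can be combined with the multilevel method of parametric integration \cite{hs,wiegand}. If the model has $d$ parameters and smoothness $s$, the part of the loss at length scale $h$ has about $h^{-d}$ coefficients of size $h^s$. Estimating them costs $h^{s-d/2}/\epsilon$ queries by CHJ's algorithm, or $h^{2s}/\epsilon^2$ by classical sampling. Taking the cheaper option at each scale gives $\tilde O(\epsilon^{-\max\{1,\,2d/(d+2s)\}})$. This is the best bound that we know to follow from earlier work.

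In this paper, we improve this bound and prove a matching lower bound. For fixed $d$ and $s$, the worst-case quantum query complexity of nonlinear regression is
\begin{equation}\label{eq:main}
\tilde\Theta\big(\epsilon^{-\max\{1,\;2d/(d+4s)\}}\big),
\end{equation}
both for finding a fit and for estimating its quality (Theorems \ref{thm:smooth} and \ref{thm:smoothlb}). This answers Wang's question for smooth models, as far as queries to the data are concerned. For instance, the $1/\epsilon$ scaling extends to all Lipschitz models with at most four parameters, and fails for some with five. We also treat families with no smoothness. If a family can be covered by $n(\delta)$ balls of radius $\delta$ in the uniform norm, for every $\delta$, then up to logarithmic factors its complexity is at most
\begin{equation}\label{eq:profile}
q_n(\epsilon):=\sup_{\epsilon\le\delta\le1}\ \min\Big\{\frac{\delta\, n(\delta)^{1/4}}{\epsilon},\ \frac{\delta^2}{\epsilon^2}\Big\}.
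\end{equation}
For every profile $n$, some family attains this value (Theorems \ref{thm:cover} and \ref{thm:coverlb}). So Eq.~(\ref{eq:profile}) is a quantum counterpart of Dudley's entropy bound \cite{dudley}.

Our algorithms use the dual adversary method \cite{reichardt,lmrss} and two new ideas. The first is a family of states that stores both a random part of the data and Gaussian estimates of some of its means. When the precision of one estimate is raised, the overlap between the states of two data sets changes. A Cauchy--Riemann identity lets us charge this change to just one of the two data sets. The other one then does not pay for the number of estimates that could have been refined. The second idea deals with the fact that a minimum of a sum over scales cannot be computed one scale at a time. We choose the stored estimates by percolation on the tree of scales, so that fine coefficients are clustered under few coarse ones. Each scale then contributes only its own amplitude times the fourth root of its own size.

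Several ingredients are borrowed. Routing a flow for each certificate through a common weight function is the idea of Belovs' learning graphs \cite{belovs1}. His $k$-distinctness algorithm \cite{belovs2}, in which one query serves a whole pool of partial certificates, is the closest precedent that we know for the fourth root. Encoding many means in phases goes back to Jordan \cite{jordan} and CHJ, and our tree weights resemble those of variable-time search \cite{ambainis}. The lower bound uses the polynomial method \cite{bbcmw}. Like that of Bun, Kothari and Thaler \cite{bkt}, it composes OR with an inner gadget. Our gadget is a pair of moment-matching priors, a standard device in statistics \cite{wy} that has also been used for quantum lower bounds \cite{kmss}.

Section \ref{sec:prelim} defines the problems. Section \ref{sec:adv} introduces the states, and Section \ref{sec:tree} uses them to search a tree of means. Section \ref{sec:fit} derives the regression algorithms, Section \ref{sec:lb} proves the lower bounds, and Section \ref{sec:disc} discusses limitations and open problems.

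\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\im$ for the imaginary unit, $\one$ for an all-ones matrix, and $A\circ B$ for the entrywise product of matrices. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors. In statements about smooth models, constants may depend on $d$ and $s$. The precision $\epsilon$ is assumed to be below a small constant. In a rooted tree, $u\succeq v$ means that $u$ is $v$ or a descendant of $v$. We will use the bound $\Pr[G\ge t]\le e^{-t^2/(2\sigma^2)}$ for $t>0$ and a centered Gaussian $G$ of variance at most $\sigma^2$.

\subsection{Nonlinear Regression}

A \emph{record} is a pair $z=(x,y)$ consisting of a predictor $x$ and a response $y\in[0,1]$. Records come from a finite set $\cZ$ of arbitrary size. A \emph{data set} is a list $\bz=(z_1,\dots,z_N)\in\cZ^N$. A \emph{model family} $\cF$ is a known set of functions from predictors to $[0,1]$. The \emph{loss} and the \emph{risk} of $f\in\cF$ are
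\begin{equation}
\ell_f(z):=(f(x)-y)^2,\qquad L(f):=\frac1N\sum_{i=1}^N\ell_f(z_i),
\end{equation}
and we put $L^*:=\inf_{f\in\cF}L(f)$. Note that $|\ell_f-\ell_{f'}|\le2\nm{f-f'}_\infty$.

Let $s>0$ and $k=\lceil s\rceil-1$. A family $\{f_\theta:\theta\in[0,1]^d\}$ is \emph{$(d,s)$-smooth} if, for every $x$, the function $\theta\mapsto f_\theta(x)$ has all partial derivatives of order at most $k$ bounded by $1$, and those of order $k$ are H\"older continuous with exponent $s-k$ and constant $1$. Any larger constant in place of $1$ gives the same results. The case $s=1$ is that of Lipschitz models. Nothing is assumed about the dependence on $x$.

A \emph{$\delta$-net} of $\cF$ is a subset that comes within $\delta$ of every member of $\cF$ in the uniform norm. Let $n:(0,1]\to\{2,3,\dots\}$ be nonincreasing. We say that $\cF$ has \emph{profile} $n$ if it has a $\delta$-net of size at most $n(\delta)$ for every $\delta\in(0,1]$.

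\subsection{Problem Statement}

The data set is accessed through the oracle $\ket{i}\ket{a}\mapsto\ket{i}\ket{a\oplus z_i}$. If a predictor consists of $p$ variables, one such query amounts to $p+1$ of the entry queries of Ref.~\cite{wang}. We study the nonlinear analogues of the two problems of that paper.

\begin{problem}[NLR-P]
Given $\cF$, $\epsilon$ and the oracle, output a classical description of some $f\in\cF$ with $L(f)\le L^*+\epsilon$, with probability at least $2/3$.
\end{problem}

\begin{problem}[NLR-Q]
Given $\cF$, $\epsilon$ and the oracle, output a number within $\epsilon$ of $L^*$, with probability at least $2/3$.
\end{problem}

We count only queries to the data. All other operations, including evaluations of the models, are free. Our upper bounds hold for every $N$ and $\cZ$, and our lower bounds hold for all sufficiently large $N$. Classically, both problems need $\Omega(\epsilon^{-2})$ queries in the worst case, since they can encode the task of deciding which way a coin of bias $O(\epsilon)$ leans.

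\section{The Adversary Construction}\label{sec:adv}

Fix two disjoint sets of data sets, called \emph{positive} and \emph{negative}. Let $A$ be a matrix with rows indexed by the positive $\bz$ and columns by the negative $\bz'$. For each such pair, write $I:=\{i:z_i\ne z_i'\}$. Define
\begin{align}
\gn{A}&:=\inf\Big\{\max_{\bz}\nm{u_\bz}\cdot\max_{\bz'}\nm{u'_{\bz'}}\ :\ A(\bz,\bz')=\langle u_\bz|u'_{\bz'}\rangle\Big\},\\
\qn{A}&:=\inf\Big\{\Big(\max_{\bz}\sum_i\nm{u_{\bz,i}}^2\cdot\max_{\bz'}\sum_i\nm{u'_{\bz',i}}^2\Big)^{1/2}\ :\ A(\bz,\bz')=\sum_{i\in I}\langle u_{\bz,i}|u'_{\bz',i}\rangle\Big\}.
\end{align}
The vectors may lie in any Hilbert space, as there are finitely many of them. Direct sums show that both quantities are norms. Tensor products show that $\gn{A\circ B}\le\gn A\gn B$ and $\qn{A\circ B}\le\qn A\gn B$.

\begin{theorem}[Refs.~\cite{reichardt,lmrss}]\label{thm:adv}
There is a quantum algorithm that distinguishes the positive from the negative data sets, with error probability at most $1/3$, using $O(\qn{\one})$ queries.
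\end{theorem}

It is enough to represent $\one$ approximately. If $\gn E\le1/2$, then $\one=(\one-E)\circ\sum_{k\ge0}E^{\circ k}$, and the series has $\gamma$-norm at most $2$. Therefore
\begin{equation}\label{eq:approx}
\qn{\one}\le2\qn{\one-E}\qquad\text{whenever }\gn E\le 1/2.
\end{equation}

Let $V$ be a finite set. For each $v\in V$, let $g_v:\cZ\to[-b_v,b_v]$ be a known function, where $b_v>0$. Let $m_v$ and $m_v'$ be its means over $\bz$ and $\bz'$. For $r\in\R^V$, put $\nm r_b^2:=\sum_vb_v^2r_v^2$. We think of $r_v$ as the precision with which $m_v$ is stored.

Fix $T>0$, and define
\begin{equation}
\phi(u):=\begin{cases}2T+u,&u\ge-T,\\ Te^{1+u/T},&u<-T.\end{cases}
\end{equation}
This function is positive and continuously differentiable. For $\lambda,\tau\in\R^V$, let
\begin{equation}
S(z):=\sum_v\lambda_vg_v(z),\qquad \chi(z):=1-\phi'(S(z)),\qquad a(z):=e^{-\phi(S(z))/N}.
\end{equation}
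Then $0<a(z)<1$ and $0\le\chi(z)\le1$, and $\chi(z)=0$ unless $S(z)<-T$. Consider the unit vectors
\begin{equation}\label{eq:state}
\ket{\psi_\bz}:=e^{-\im\sum_v\tau_vm_v}\bigotimes_{i=1}^N\Big(a(z_i)\ket{\bot}+\sqrt{1-a(z_i)^2}\,\ket{z_i}\Big),
\end{equation}
where $\bot$ is a symbol outside $\cZ$. The $i$-th factors of $\ket{\psi_\bz}$ and $\ket{\psi_{\bz'}}$ have overlap $1$ if $i\notin I$, and overlap $a(z_i)a(z_i')$ otherwise. So
\begin{equation}\label{eq:K}
K(\bz,\bz'):=\langle\psi_\bz|\psi_{\bz'}\rangle=\exp\Big(\im\sum_v\tau_v(m_v-m'_v)-\frac1N\sum_{i\in I}\big[\phi(S(z_i))+\phi(S(z_i'))\big]\Big).
\end{equation}
Now set $\lambda_v=r_v\xi_v$ and $\tau_v=r_v\eta_v$, where the $\xi_v$ and $\eta_v$ are independent standard Gaussians, and define $\cK_r:=\E_{\xi,\eta}K$. We will start from $\cK_0$ and increase $r$ until $\cK_r$ is negligible.

\begin{lemma}\label{lem:kernel}
We have $\qn{\one-\cK_0}\le4T$. Moreover, for all $r$ and $v$,
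\begin{equation}\label{eq:deriv}
\frac{\partial\cK_r}{\partial r_v}(\bz,\bz')=\frac1N\sum_{i\in I}\E\Big[(\xi_v-\im\eta_v)\Big((\chi(z_i)-2)\,g_v(z_i)+\chi(z_i')\,g_v(z_i')\Big)K(\bz,\bz')\Big].
\end{equation}
\end{lemma}

\begin{proof}
Since $\phi(0)=2T$, the entries of $\one-\cK_0$ are
\begin{equation}
1-e^{-4T|I|/N}=\int_0^{4T}\frac{|I|}{N}\,e^{-t|I|/N}\,dt.
\end{equation}
The matrix with entries $|I|/N$ has $Q$-norm at most $1$: take every vector to be the scalar $N^{-1/2}$. The matrix with entries $e^{-t|I|/N}$ has $\gamma$-norm at most $1$: use Eq.~(\ref{eq:state}) with $\tau=0$ and the constant $e^{-t/(2N)}$ in place of $a$. This proves the first claim.

For the second, regard $K$ as a function of $(\lambda,\tau)$. Its gradient is continuous and bounded, so we may differentiate under the expectation. Using $m_v-m'_v=\frac1N\sum_{i\in I}[g_v(z_i)-g_v(z_i')]$, we get
\begin{align}
\partial_{\lambda_v}K&=-\frac KN\sum_{i\in I}\big[(1-\chi(z_i))g_v(z_i)+(1-\chi(z_i'))g_v(z_i')\big],\label{eq:dl}\\
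\im\,\partial_{\tau_v}K&=-\frac KN\sum_{i\in I}\big[g_v(z_i)-g_v(z_i')\big].\label{eq:dt}
\end{align}
Next, $\E[(\xi_v\partial_{\tau_v}-\eta_v\partial_{\lambda_v})K]=0$. For $r_v\ne0$, this follows by rotating $(\xi_v,\eta_v)$, which leaves $\E K$ unchanged, and differentiating in the angle. For $r_v=0$, the derivatives of $K$ are independent of the centered variables $\xi_v,\eta_v$. Hence
\begin{equation}
\frac{\partial\cK_r}{\partial r_v}=\E\big[(\xi_v\partial_{\lambda_v}+\eta_v\partial_{\tau_v})K\big]=\E\big[(\xi_v-\im\eta_v)(\partial_{\lambda_v}+\im\partial_{\tau_v})K\big].
\end{equation}
Adding Eqs.~(\ref{eq:dl}) and (\ref{eq:dt}) gives Eq.~(\ref{eq:deriv}).
\end{proof}

In Eq.~(\ref{eq:deriv}), the value $g_v(z_i')$ has cancelled, except on the rare event $S(z_i')<-T$. So the negative data set hardly needs to know which coordinate of $r$ is changing. The next lemma exploits this. Each positive data set may move $r$ in a direction of its own, and the cost depends only on the mean square speed.

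\begin{lemma}\label{lem:flow}
Let $\sigma>0$ and $T=\sigma\sqrt{2\ln(2|V|)}$. Let $r$ be a random vector in $\R^V$ that does not depend on the data. On the same probability space, let $X_\bz$ be a random vector in $\R^V$ for each positive $\bz$. Suppose that $\E\nm{X_\bz}_b^2\le\Gamma^2$, and that $X_\bz=0$ whenever $\nm r_b>\sigma$. Then the matrix
\begin{equation}
A(\bz,\bz'):=\E\big[X_\bz\cdot\nabla_r\cK_r(\bz,\bz')\big]
\end{equation}
satisfies $\qn A\le5\Gamma$.
\end{lemma}

\begin{proof}
Take $\xi,\eta$ independent of $r$ and of the $X_\bz$. We work in the Hilbert space of square-integrable random vectors, where the inner product includes the expectation. Write $A=A_1+A_2$ according to the two terms of Eq.~(\ref{eq:deriv}).

The matrix $A_1$ is represented by
\begin{equation}
u_{\bz,i}=\frac{\chi(z_i)-2}{\sqrt N}\Big(\sum_vX_{\bz,v}(\xi_v+\im\eta_v)g_v(z_i)\Big)\ket{\psi_\bz},\qquad u'_{\bz',i}=\frac{1}{\sqrt N}\ket{\psi_{\bz'}}.
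\end{equation}
We have $|\chi-2|\le2$, and the variables $\xi_v+\im\eta_v$ are orthogonal with mean square modulus $2$. So $\sum_i\nm{u_{\bz,i}}^2\le8\Gamma^2$, while $\sum_i\nm{u'_{\bz',i}}^2=1$.

Let $\iota$ be the indicator of the event $\nm r_b\le\sigma$. Since $\iota X_\bz=X_\bz$, the matrix $A_2$ is represented by
\begin{equation}
u_{\bz,i}=\frac1{\sqrt N}\sum_vb_vX_{\bz,v}(\xi_v+\im\eta_v)\ket v\ket{\psi_\bz},\qquad u'_{\bz',i}=\frac{\iota\,\chi(z_i')}{\sqrt N}\sum_v\frac{g_v(z_i')}{b_v}\ket v\ket{\psi_{\bz'}}.
\end{equation}
Here $\sum_i\nm{u_{\bz,i}}^2\le2\Gamma^2$. Given $r$ with $\iota=1$, the variable $S(z_i')$ is a centered Gaussian of variance at most $\sigma^2$. Therefore $\sum_i\nm{u'_{\bz',i}}^2\le|V|e^{-T^2/(2\sigma^2)}\le1$. Altogether, $\qn A\le(\sqrt8+\sqrt2)\Gamma\le5\Gamma$.
\end{proof}

\section{Searching a Tree of Means}\label{sec:tree}

From now on, $V$ is a rooted tree with levels $V_1,\dots,V_H$, where $V_1$ consists of the root $o$. We define its \emph{cost} $B$ by
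\begin{equation}\label{eq:B}
B^2:=\sum_{l=1}^H\Big(\sum_{v\in V_l}b_v^4\Big)^{1/2}.
\end{equation}
We first choose weights that will govern how likely each mean is to be stored.

\begin{lemma}\label{lem:weights}
There are numbers $\pi_v\in(0,1]$, with $\pi_o=1$ and $\pi_u\le\pi_v$ for $u\succeq v$, such that $\sum_{u\succeq v}\pi_ub_u^2\le B^2\pi_v^2$ for every $v$.
\end{lemma}

\begin{proof}
Going from the leaves to the root, let $p_v$ be the positive solution of
\begin{equation}
p_v^2=p_vb_v^2+\sum_{u\text{ child of }v}p_u^2.
\end{equation}
By induction, $p_v^2=\sum_{u\succeq v}p_ub_u^2$. The recursion also gives $p_u\le p_v$ for $u\succeq v$, and $\sum_{v\in V_l}p_v^2\le p_o^2$ for every $l$. Applying the Cauchy--Schwarz inequality on each level, we find $p_o^2=\sum_l\sum_{v\in V_l}p_vb_v^2\le p_oB^2$, so $p_o\le B^2$. With $\pi_v:=p_v/p_o$, we obtain $\sum_{u\succeq v}\pi_ub_u^2=p_o\pi_v^2\le B^2\pi_v^2$.
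\end{proof}

\begin{lemma}\label{lem:test}
Let $\cC$ be a finite set. For each $f\in\cC$, let $P_f$ be a path going down from the root, and let
\begin{equation}\label{eq:Phi}
\Phi_f(m):=e_f+\sum_{v\in P_f}c_{f,v}m_v,
\end{equation}
where $e_f\in\R$ and $c_{f,v}\in[-1,1]$ are known. For any $\zeta\in\R$, one can distinguish $\min_f\Phi_f(m)\le\zeta$ from $\min_f\Phi_f(m)\ge\zeta+\epsilon$, with error probability at most $1/3$, using
$$O\Big(\frac B\epsilon\cdot H^2\log(2|V||\cC|)\Big)$$
quantum queries.
\end{lemma}

\begin{proof}
Call a data set positive in the first case and negative in the second. Set
\begin{equation}
R:=\frac2\epsilon\sqrt{H\ln(4|\cC|)},\qquad\sigma:=\sqrt{2H}\,RB,\qquad T:=\sigma\sqrt{2\ln(2|V|)}.
\end{equation}

\textbf{The random precision vector:} Take $\pi$ from Lemma \ref{lem:weights}. Let $q_o:=1$, and for $v\ne o$ let $q_v:=\pi_v/\pi_{\mathrm{parent}(v)}$. Draw independent variables $t_v\in[0,1]$ as follows. With probability $q_v(1-1/H)$, let $t_v=1$. With probability $q_v/(2H)$, let $t_v$ be uniform on $(0,1)$. Otherwise, let $t_v=0$. Then $\E t_v^2\le q_v$ and $\Pr[t_v=0]\ge1/(2H)$. Define
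\begin{equation}
r_u:=R\prod_{v\preceq u}t_v.
\end{equation}

\textbf{The flow:} For each positive $\bz$, fix a \emph{certificate} $f\in\cC$ with $\Phi_f(m)\le\zeta$. The construction below depends on $\bz$ only through $f$. Write $P_f=(v_1,\dots,v_k)$, where $v_1=o$ and $k\le H$. Let $U_j$ be the set of nodes $u$ whose deepest ancestor on $P_f$, possibly $u$ itself, is $v_j$. These sets partition $V$. Let $w^{(j)}$ be the random vector supported on $U_j$ with entries
\begin{equation}
w^{(j)}_u:=R\prod_{v_j\prec v\preceq u}t_v\qquad(u\in U_j).
\end{equation}
It depends only on the variables $t_v$ with $v\notin P_f$. By Lemma \ref{lem:weights},
\begin{equation}\label{eq:speed}
\E\nm{w^{(j)}}_b^2\le R^2\sum_{u\succeq v_j}\frac{\pi_u}{\pi_{v_j}}b_u^2\le R^2B^2\pi_{v_j}.
\end{equation}
Put $r^*:=\sum_jw^{(j)}$. Then $r^*_v=R$ for all $v\in P_f$, and $\E\nm{r^*}_b^2\le HR^2B^2=\sigma^2/2$. So the event $\cG:=\{\nm{r^*}_b\le\sigma\}$ has probability at least $1/2$.

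We join $0$ to $r^*$ by the $k$ segments
\begin{equation}
r^{(j,t)}:=w^{(1)}+\dots+w^{(j-1)}+t\,w^{(j)},\qquad0\le t\le1.
\end{equation}
On $\cG$, all their points have $b$-norm at most $\sigma$. Let $\mathcal E_j$ be the event that $t_{v_1}=\dots=t_{v_{j-1}}=1$, that $0<t_{v_j}<1$, and, if $j<k$, that $t_{v_{j+1}}=0$. These events are disjoint. They depend only on the variables on $P_f$, so they are independent of $\cG$ and the $w^{(j)}$. Since $(1-1/H)^{j-1}\ge1/e$,
\begin{equation}\label{eq:prob}
\Pr[\mathcal E_j]\ge\frac{\pi_{v_j}}{4eH^2}.
\end{equation}
Conditioned on $\mathcal E_j$, we have $r=r^{(j,t)}$, where $t=t_{v_j}$ is uniform on $(0,1)$. Define
\begin{equation}
X_\bz:=\sum_{j=1}^k\frac{1_{\mathcal E_j}\,1_{\cG}}{\Pr[\mathcal E_j]\Pr[\cG]}\,w^{(j)}.
\end{equation}
This vector vanishes whenever $\nm r_b>\sigma$. The weights $\pi_{v_j}$ in Eqs.~(\ref{eq:speed}) and (\ref{eq:prob}) cancel, and we get
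\begin{equation}
\E\nm{X_\bz}_b^2\le4\sum_{j=1}^k\frac{\E\nm{w^{(j)}}_b^2}{\Pr[\mathcal E_j]}\le16e\,H^3R^2B^2.
\end{equation}
Thus Lemma \ref{lem:flow} applies with $\Gamma=7H^{3/2}RB$. The matrix in that lemma has entries
\begin{equation}
A(\bz,\bz')=\sum_{j=1}^k\int_0^1\E\Big[\frac{d}{dt}\cK_{r^{(j,t)}}(\bz,\bz')\,\Big|\,\cG\Big]dt=E(\bz,\bz')-\cK_0(\bz,\bz'),
\end{equation}
where $E(\bz,\bz'):=\E[\cK_{r^*}(\bz,\bz')\mid\cG]$. Together with Lemma \ref{lem:kernel}, this yields
\begin{equation}\label{eq:total}
\qn{\one-E}\le\qn{\one-\cK_0}+\qn A\le4T+5\Gamma.
\end{equation}

\textbf{The endpoint:} We claim that $\gn E\le1/2$. Consider the block of rows with a given certificate $f$. In Eq.~(\ref{eq:K}) with $r=r^*$, averaging over the $\eta_v$ with $v\in P_f$ produces the factor
\begin{equation}
G_f(\bz,\bz')=\exp\Big(-\frac{R^2}2\sum_{v\in P_f}(m_v-m_v')^2\Big)=\int_{\R^{P_f}}\sqrt{\varphi_\bz(y)\,\varphi_{\bz'}(y)}\;dy.
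\end{equation}
Here $\varphi_\bz$ is the Gaussian density with mean $(m_v)_{v\in P_f}$ and covariance $1/(4R^2)$ times the identity. The remaining factor of the block is an average of overlaps of the unit vectors (\ref{eq:state}), under a distribution that depends only on $f$. So the block has $\gamma$-norm at most $\gn{G_f}$.

Let $Y:=\{y:\Phi_f(y)\le\zeta+\epsilon/2\}$. Under either density, $\Phi_f(y)$ is Gaussian with variance at most $H/(4R^2)$. Its mean is at most $\zeta$ under $\varphi_\bz$, and at least $\zeta+\epsilon$ under $\varphi_{\bz'}$. Hence $\int_{Y^c}\varphi_\bz$ and $\int_Y\varphi_{\bz'}$ are both at most $e^{-R^2\epsilon^2/(2H)}=(4|\cC|)^{-2}$. Splitting the integral over $Y$ and $Y^c$ writes $G_f$ as a sum of two inner products. In each of them, one side has norm at most $1$ and the other at most $1/(4|\cC|)$. So $\gn{G_f}\le1/(2|\cC|)$. Summing over the blocks proves the claim.

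\textbf{Complexity:} By Eqs.~(\ref{eq:approx}) and (\ref{eq:total}), $\qn\one\le8T+10\Gamma$. The lemma follows from Theorem \ref{thm:adv}.
\end{proof}

\section{Finding the Fit and Estimating Its Quality}\label{sec:fit}

To apply Lemma \ref{lem:test}, we write each loss as a sum along a path plus a small remainder. The remainder is handled by classical sampling.

\begin{lemma}\label{lem:fit}
Let $\cC$ be a finite model family. Suppose there is a tree as in Section \ref{sec:tree}, with $H$ levels and cost $B$, such that for all $f\in\cC$ and $z\in\cZ$,
\begin{equation}\label{eq:decomp}
\ell_f(z)=\sum_{v\in P_f}c_{f,v}\,g_v(z)+\rho_f(z),\qquad|c_{f,v}|\le1,\qquad|\rho_f(z)|\le\beta.
\end{equation}
Then NLR-P and NLR-Q for $\cC$ can be solved with
$$\Big(1+\frac B\epsilon+\frac{\beta^2}{\epsilon^2}\Big)\cdot\poly\Big(H,\log\frac{|V||\cC|}\epsilon\Big)$$
quantum queries.
\end{lemma}

\begin{proof}
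\textbf{Algorithm:} Let $\epsilon':=\epsilon/(C\log(2|\cC|))$ for a large constant $C$.
\begin{enumerate}
\item Read $O(1+\beta^2\epsilon^{-2}\log(2|\cC|))$ uniformly random records. Let $e_f$ be the average of $\rho_f$ over them, and define $\Phi_f$ by Eq.~(\ref{eq:Phi}).
\item For a subset $\cC'\subseteq\cC$, estimate $\min_{f\in\cC'}\Phi_f(m)$ by bisection over $\zeta\in[-1,2]$, down to an interval of length $\epsilon'$. Each step uses Lemma \ref{lem:test} for $\cC'$ with gap $\epsilon'$.
\item For NLR-Q, output the estimate for $\cC$. For NLR-P, split the candidates into two halves, keep the half with the smaller estimate, and repeat until one candidate is left.
\end{enumerate}

\textbf{Correctness:} By Hoeffding's inequality and a union bound, with probability at least $0.9$ we have $|\Phi_f(m)-L(f)|\le\epsilon/4$ for all $f$. We amplify the tests by majority vote so that, with probability at least $0.9$, every test whose promise holds is answered correctly. A positive answer then implies that the minimum is below $\zeta+\epsilon'$, and a negative answer implies that it is above $\zeta$. So each estimate in Step 2 has error $O(\epsilon')$. Each of the $O(\log(2|\cC|))$ halvings raises the minimum of $\Phi_f(m)$ by $O(\epsilon')$. For large $C$, the total error is at most $\epsilon$.

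\textbf{Complexity:} Apart from Step 1, we make polylogarithmically many calls to Lemma \ref{lem:test}.
\end{proof}

\begin{theorem}\label{thm:smooth}
For every $(d,s)$-smooth family, NLR-P and NLR-Q can be solved with
$$\epsilon^{-\max\{1,\;2d/(d+4s)\}}\cdot\poly(\log(1/\epsilon))$$
quantum queries.
\end{theorem}

\begin{proof}
Write $\ell_\theta$ for the loss of $f_\theta$. For each $z$, the function $\theta\mapsto\ell_\theta(z)$ has smoothness $s$ with constant $O(1)$. Let $\cC$ be a grid whose spacing is a small multiple of $\epsilon^{1/\min\{s,1\}}$. Then $|\cC|=\poly(1/\epsilon)$, and the least risk on $\cC$ is within $\epsilon/2$ of $L^*$. It suffices to solve both problems for $\cC$ with precision $\epsilon/2$.

\textbf{Decomposition:} Choose $j$ so that $h:=2^{-j}=\Theta(\epsilon^{4/(d+4s)})$, and let $k=\lceil s\rceil-1$. For a dyadic cube $Q\subseteq[0,1]^d$ of side $2^{-l}$, where $0\le l\le j$, let $\mathcal T_Q(\theta;z)$ be the degree-$k$ Taylor polynomial of $\ell_\theta(z)$ at the center $\theta_Q$. Taylor's theorem gives $|\ell_\theta(z)-\mathcal T_Q(\theta;z)|=O(2^{-ls})$ for $\theta\in Q$. Let $Q^+$ be the parent cube of $Q$, with $\mathcal T_{Q^+}:=0$ if $l=0$. Expand
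\begin{equation}
\mathcal T_Q(\theta;z)-\mathcal T_{Q^+}(\theta;z)=\sum_{|\alpha|\le k}g_{Q,\alpha}(z)\,\big(2^l(\theta-\theta_Q)\big)^\alpha,
\end{equation}
where $\alpha$ runs over multi-indices. The left side is $O(2^{-ls})$ on $Q$. All norms on the polynomials of degree at most $k$ on $[-1/2,1/2]^d$ are equivalent, so $|g_{Q,\alpha}(z)|=O(2^{-ls})$.

Form $V$ from the tree of dyadic cubes by replacing each $Q$ with a chain of the $O(1)$ nodes $(Q,\alpha)$. Assign each $\theta\in\cC$ to one cube of side $h$ containing it, and let $P_\theta$ pass through the chains of this cube and of its ancestors. The differences above telescope, and the monomials are bounded by $1$ on $Q$. So Eq.~(\ref{eq:decomp}) holds with $\beta=O(h^s)$, $H=O(\log(1/\epsilon))$ and $|V|=\poly(1/\epsilon)$.

\textbf{Complexity:} There are $2^{ld}$ cubes of side $2^{-l}$, so
\begin{equation}
B^2=O\Big(\sum_{l=0}^j2^{l(d/2-2s)}\Big)=O\big(H\cdot\max\{1,\,h^{2s-d/2}\}\big).
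\end{equation}
By the choice of $h$, both $h^{s-d/4}/\epsilon$ and $h^{2s}/\epsilon^2$ are $\Theta(\epsilon^{-2d/(d+4s)})$. Now apply Lemma \ref{lem:fit}.
\end{proof}

\begin{theorem}\label{thm:cover}
For every family with profile $n$, NLR-P and NLR-Q can be solved with
$$q_n(\epsilon)\cdot\poly\big(\log(n(\epsilon/4)/\epsilon)\big)$$
quantum queries, where $q_n$ is given by Eq.~(\ref{eq:profile}).
\end{theorem}

\begin{proof}
Write $q=q_n(\epsilon)$. Taking $\delta=1$ in Eq.~(\ref{eq:profile}) shows that $q\ge1/\epsilon$. Let $\cC$ be an $(\epsilon/4)$-net of size at most $n(\epsilon/4)$. Again it suffices to solve both problems for $\cC$ with precision $\epsilon/2$.

\textbf{Decomposition:} Let $j\ge0$ be the largest integer with $n(2^{-j})^{1/4}\le2^{-j}/\epsilon$, and let $j=0$ if there is none. Then $j\le\log_2(1/\epsilon)$. The root of the tree is an arbitrary model $o$, with $g_o=\ell_o$ and $b_o=1$. For $1\le l\le j$, the nodes at depth $l$ form a $2^{-l}$-net of size at most $n(2^{-l})$. Each is attached to a nearest node at depth $l-1$. We put $g_v=\ell_v-\ell_{\mathrm{parent}(v)}$ and $b_v=4\cdot2^{-l}$. Let $P_f$ end at a node of depth $j$ nearest to $f$. Then Eq.~(\ref{eq:decomp}) holds with $c_{f,v}=1$ and $\beta=2\cdot2^{-j}$.

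\textbf{Complexity:} For $\delta=2^{-l}$ with $1\le l\le j$, monotonicity of $n$ shows that the minimum in Eq.~(\ref{eq:profile}) is attained by its first term. So $\delta n(\delta)^{1/4}\le\epsilon q$, and $B^2\le16(j+1)\epsilon^2q^2$. For $\delta=2^{-j-1}=\beta/4$, either $\delta<\epsilon$ or the minimum is attained by the second term. In both cases $\beta^2/\epsilon^2\le16q$. Now apply Lemma \ref{lem:fit}.
\end{proof}

\section{Lower Bounds on the Complexity of Nonlinear Regression}\label{sec:lb}

Our hard families have $M$ separate wells, whose depths are the column means of a Boolean matrix. We first construct two distributions for the bias of one column. They have the same low moments, although one is almost never positive and the other often is.

\begin{lemma}\label{lem:priors}
Let $\omega\ge l\ge1$ be integers, and let $u_0:=1/(72\,l\omega)$. There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $\omega$, such that $\nu_0((0,1])\le5e^{-l}$ and $\nu_1(\{u_0\})\ge1/3$.
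\end{lemma}

\begin{proof}
Let $p$ be a real polynomial of degree at most $\omega$, with $|p|\le1$ on $[-1,0]$ and $|p|\le e^l$ on $[-1,1]$. We claim that $|p(u_0)|\le5$. Put $\varrho:=l/\omega\le1$. The complex disc $|u|\le\varrho$ lies in the ellipse with foci $\pm1$ and semiminor axis $\varrho$. On this disc, Bernstein's growth inequality gives
\begin{equation}
|p(u)|\le e^l\big(\varrho+\sqrt{1+\varrho^2}\big)^\omega\le e^{2l}.
\end{equation}
By Cauchy's estimates, the Taylor polynomial $p_0$ of degree $3l$ at $0$ satisfies $|p-p_0|\le e^{2l}8^{-l}\le1$ for $|u|\le\varrho/2$. So $|p_0|\le2$ on $[-\varrho/2,0]$. The affine map from this interval onto $[-1,1]$ sends $u_0$ to $1+1/(18l^2)\le\cosh(1/(3l))$. The extremal property of Chebyshev polynomials therefore gives $|p_0(u_0)|\le2\cosh1<4$, which proves the claim.

Embed these polynomials in $C[-1,0]\oplus C[-1,1]$, with the maximum norm, by $p\mapsto(p,e^{-l}p)$. Evaluation at $u_0$ is a functional of norm at most $5$ on the image. By the Hahn--Banach and Riesz theorems, there are signed measures $\mu'$ on $[-1,0]$ and $\mu''$ on $[-1,1]$, with $\nm{\mu'}_1+e^l\nm{\mu''}_1\le5$, such that $\mu:=\mu'+\mu''$ satisfies $\int p\,d\mu=p(u_0)$ whenever $\deg p\le\omega$.

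Let $\mu=\mu_+-\mu_-$ be the Jordan decomposition. Since $\mu$ has total mass $1$ and $\nm\mu_1\le5$, the mass $Z$ of $\mu_+$ lies in $[1,3]$. The measures $\nu_0:=\mu_+/Z$ and $\nu_1:=(\mu_-+\delta_{u_0})/Z$ have the required properties, where $\delta_{u_0}$ is the point mass at $u_0$.
\end{proof}

\begin{lemma}\label{lem:coins}
Let $M\ge2$, $0<\Delta\le1/4$ and $\Lambda:=\ln(M/\Delta)$. For all sufficiently large $N$, estimating the largest column mean of a matrix in $\{0,1\}^{N\times M}$ within $\Delta$, with probability at least $2/3$, requires
$$\Omega\big(\Lambda^{-4}\min\{M^{1/4}/\Delta,\ 1/\Delta^2\}\big)$$
quantum queries, even if each query returns a whole row.
\end{lemma}

\begin{proof}
At least one query is needed, so we may assume that $\Delta\Lambda^2$ is below a small constant. Put $l:=\lceil\ln(500M)\rceil$ and $\omega:=\lfloor1/(1200\,l\Delta)\rfloor$. Then $\omega\ge l$ and $\omega=\Omega(1/(\Delta\Lambda))$, and Lemma \ref{lem:priors} applies with $u_0\ge16\Delta$. Amplify the algorithm to error probability $0.01$, and let it accept when its estimate exceeds $1/2+4\Delta$. Let $D\ge2$ be twice its number of queries. We will derive a contradiction from
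\begin{equation}\label{eq:assume}
D\le c\cdot\min\{M^{1/4}\omega,\ \omega^2/\Lambda\},
\end{equation}
where $c$ is a small absolute constant.

\textbf{Hard distributions:} For $b\in\{0,1\}^M$, draw $u_j\sim\nu_{b_j}$ independently. Then fill column $j$ with independent bits of mean $(1+u_j)/2$. Let $\mathcal A(b)\in[0,1]$ be the overall acceptance probability. For large $N$, with probability at least $0.99$ every column mean is within $\Delta$ of $(1+u_j)/2$. If $b=0$, then all $u_j\le0$ with probability at least $0.99$. If $b_j=1$, then $u_j=u_0$ with probability at least $1/3$. Hence
\begin{equation}\label{eq:jump}
\mathcal A(0)\le0.03,\qquad\mathcal A(b)\ge0.32\quad\text{for }b\ne0.
\end{equation}

\textbf{Reduction to $D$ rows:} The acceptance probability on a fixed matrix is a sum of functions that each depend on at most $D$ rows \cite{bbcmw}. Its expectation over independent rows with a common law $\mu$ is thus a polynomial in $\mu$ of degree at most $D$. Multiplying terms by powers of $\sum_z\mu(z)$, we can write it as a homogeneous polynomial
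\begin{equation}
P(\mu)=\sum_{z_1,\dots,z_D}F(z_1,\dots,z_D)\,\mu(z_1)\cdots\mu(z_D)
\end{equation}
with $F$ symmetric. We have $|P|\le1$ on probability vectors. So the polarization identity
\begin{equation}
F(z_1,\dots,z_D)=\frac1{D!}\sum_{J\subseteq\{1,\dots,D\}}(-1)^{D-|J|}P\Big(\sum_{i\in J}\delta_{z_i}\Big)
\end{equation}
gives $|F|\le2^DD^D/D!\le(2e)^D$. Let $\mu_0$ and $\mu_1$ be the laws of $D$ entries of one column when its bias is drawn from $\nu_0$ and $\nu_1$, respectively. The columns are independent, so
\begin{equation}\label{eq:expand}
\mathcal A(b)=\int F\;d\bigotimes_{j=1}^M\big(\mu_0+b_j(\mu_1-\mu_0)\big).
\end{equation}

\textbf{One column:} We claim that $\nm{\mu_1-\mu_0}_1\le\eta:=4De^{-\omega^2/(2D)}$. Let $G:\{0,1\}^D\to[-1,1]$, and let $p(u)$ be its expectation over independent bits of mean $(1+u)/2$. This is a polynomial of degree at most $D$. For real $\alpha,t$ and $u=\cos(\alpha+\im t)$, we have $|1+u|/2+|1-u|/2=\cosh t$. So $|p(u)|\le(\cosh t)^D\le e^{Dt^2/2}$. Shifting the contour in the Fourier integral to $|t|=j/D$ shows that the $j$-th Chebyshev coefficient of $p$ has modulus at most $2e^{-j^2/(2D)}$. Thus $p$ is within $\eta/2$ of a polynomial of degree at most $\omega$ on $[-1,1]$. The moments of $\nu_0$ and $\nu_1$ agree to this order, so $|\int p\,d(\nu_1-\nu_0)|\le\eta$. This proves the claim.

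\textbf{Degree bound:} For small $c$, Eq.~(\ref{eq:assume}) gives $\ln(4DM)\le3\Lambda\le\omega^2/(4D)$. So $M\eta\le e^{-\omega^2/(4D)}\le1/2$. Let $k:=\lceil\sqrt M/3\rceil$, and expand Eq.~(\ref{eq:expand}) as a polynomial in $b$. On $\{0,1\}^M$, the monomials of degree at least $k$ contribute at most
\begin{equation}
(2e)^D\sum_{j\ge k}(M\eta)^j\le2\exp\Big(2D-\frac{k\omega^2}{4D}\Big)\le2\exp\Big(2D-\frac D{12c^2}\Big)\le0.001
\end{equation}
in absolute value. Drop these monomials and symmetrize. We obtain a univariate polynomial of degree less than $\sqrt M/3$, whose values at $0,1,\dots,M$ lie in $[-0.001,1.001]$. By Eq.~(\ref{eq:jump}), it increases by at least $0.28$ from $0$ to $1$.

On the other hand, suppose a real polynomial has its values at $0,\dots,M$ in an interval of length $W$, and has derivative at least $\kappa>0$ somewhere in $[0,M]$. Then its degree is at least $\sqrt{\kappa M/(\kappa+W)}$ \cite{ns}. With $\kappa=0.28$ and $W=1.002$, this exceeds $0.46\sqrt M$, a contradiction.
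\end{proof}

We also use the result of Nayak and Wu \cite{nw} that $\Omega(1/\Delta)$ quantum queries are needed to decide whether a sufficiently long bit string has mean at least $1/2+\Delta$ or at most $1/2-\Delta$.

\begin{theorem}\label{thm:smoothlb}
For each of NLR-P and NLR-Q, there is a $(d,s)$-smooth family on which it requires
$$\Omega\Big(\max\Big\{\frac1\epsilon,\ \frac{\epsilon^{-2d/(d+4s)}}{\log^4(1/\epsilon)}\Big\}\Big)$$
quantum queries.
\end{theorem}

\begin{proof}
Fix an infinitely differentiable $\Psi:\R^d\to[0,1]$ with support in $(0,1)^d$ and maximum $1$. Let $1/h\ge2$ be an integer. Divide $[0,1]^d$ into $M=h^{-d}$ cubes $\theta_j+[0,h]^d$. The predictor is $x\in\{0,1\}^M$, the response is always $0$, and
\begin{equation}
f_\theta(x):=\Big(\frac12-c\,h^s\sum_{j=1}^Mx_j\,\Psi\Big(\frac{\theta-\theta_j}h\Big)\Big)^{1/2}.
\end{equation}
The bumps have disjoint supports, so the order-$i$ derivatives of the subtracted term are $O(ch^{s-i})$ for each fixed $i$. With $k=\lceil s\rceil-1$, its order-$k$ derivatives change by $O(c\min\{h^{s-k},h^{s-k-1}t\})=O(ct^{s-k})$ over a distance $t$. The square root is smooth near $1/2$. So the family is $(d,s)$-smooth for a small constant $c=c(d,s)$. If $\bar x_j$ is the mean of the $j$-th bit over the data set, then
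\begin{equation}
L^*=\frac12-c\,h^s\max_j\bar x_j.
\end{equation}

First take $h=1/2$. Given a bit string $(a_i)$, use the predictors $(a_i,0,\dots,0)$ for NLR-Q and $(a_i,1-a_i,0,\dots,0)$ for NLR-P. Suppose the mean of the string differs from $1/2$ by a large multiple of $\epsilon$. Then the sign of the difference is revealed by the estimate of $L^*$ in the first case, and by the cube containing the output $\theta$ in the second. So both problems need $\Omega(1/\epsilon)$ queries.

Next take $h=\Theta(\epsilon^{4/(d+4s)})$. An estimate of $L^*$ within $2\epsilon$ gives $\max_j\bar x_j$ within $\Delta=2\epsilon/(ch^s)=\Theta(\epsilon^{d/(d+4s)})$. Since $M=\Theta(\Delta^{-4})$, Lemma \ref{lem:coins} shows that this takes at least some $Q_0=\Omega(\Delta^{-2}/\log^4(1/\epsilon))$ queries. This settles NLR-Q.

An algorithm for NLR-P also gives such an estimate: run it a constant number of times, estimate the risk of each output within $\epsilon$ by amplitude estimation \cite{bhmt}, and return the smallest value. The extra cost is $O(1/\epsilon)$. So the worst-case complexity $Q_P$ of NLR-P satisfies $Q_0=O(Q_P+1/\epsilon)$. We already know that $Q_P=\Omega(1/\epsilon)$, and hence $Q_P=\Omega(Q_0)$.
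\end{proof}

\begin{theorem}\label{thm:coverlb}
For every profile $n$ and each of NLR-P and NLR-Q, there is a family with profile $n$ on which it requires $\Omega\big(q_n(\epsilon)/\log^4(n(\epsilon)/\epsilon)\big)$ quantum queries.
\end{theorem}

\begin{proof}
For $\delta\in[\epsilon,1]$ and $2\le M\le n(\delta)$, use the same records as above and the $M$ models $f_j(x):=(1/2-\delta x_j/4)^{1/2}$. Any two of them are within $\delta$ of each other. So one model is a $\delta'$-net for $\delta'\ge\delta$, and the whole family is a $\delta'$-net of size at most $n(\delta')$ for $\delta'<\delta$. Thus the family has profile $n$, and $L^*=1/2-(\delta/4)\max_j\bar x_j$.

The choice $\delta=1$, $M=2$ gives the bound $\Omega(1/\epsilon)$ for both problems, as before. This already exceeds, up to a constant, the terms of Eq.~(\ref{eq:profile}) with $\delta<32\epsilon$. For $\delta\ge32\epsilon$, take $M=n(\delta)$ and apply Lemma \ref{lem:coins} with $\Delta=8\epsilon/\delta$. It shows that estimating $L^*$ within $2\epsilon$ takes
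\begin{equation}
\Omega\big(\min\{\delta n(\delta)^{1/4}/\epsilon,\ \delta^2/\epsilon^2\}\,/\log^4(n(\epsilon)/\epsilon)\big)
\end{equation}
queries. The bound passes to NLR-P by the reduction in the previous proof. Finally, choose $\delta$ so that the minimum is at least $q_n(\epsilon)/2$.
\end{proof}

\section{Discussion}\label{sec:disc}

We have found the worst-case quantum query complexity of nonlinear least squares, up to logarithmic factors, for smooth parametric families and for families with given covering numbers. The quadratic speedup in precision persists up to $d=4s$, and beyond that point it fades gradually as $d/s$ grows. For fixed $d$ and $s$, finding a fit and estimating its quality have the same exponent. The upper bounds use the squared loss only through its boundedness and regularity, so they apply to other losses with the same properties.

Our algorithms are efficient in queries to the data, but not in gates. Some such gap is unavoidable when the model itself is a black box. A well of depth $\epsilon$ can be hidden in any of $\Omega(\epsilon^{-d/s})$ cubes, and finding it by unstructured search takes $\Omega(\epsilon^{-d/(2s)})$ evaluations of the model. It would be interesting to know whether this number of evaluations and the number of queries in Eq.~(\ref{eq:main}) can be achieved together.

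Our lower bounds concern the worst family in a class, and the predictors in Theorem \ref{thm:smoothlb} have $\poly(1/\epsilon)$ bits. We do not know whether Eq.~(\ref{eq:main}) remains tight for records of polylogarithmic length, or what the exponent is for a specific family such as a small ReLU network. Finally, Lemma \ref{lem:flow} measures the functions $g_v$ in the uniform norm. A version based on their variances would extend the method to discontinuous models, such as halfspaces and regression trees.

\end{document}
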